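\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}

\title{A Short Convergence Proof for Block-wise TR1 Jacobian Updates\\ in Adjoint-based SQP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adjoint-based sequential quadratic programming (SQP) for optimal control can avoid Jacobian evaluations by applying a two-sided rank-one (TR1) update on each shooting interval. Hespanhol and Quirynen proved that, for convergent iterates with uniformly linearly independent steps, these approximations converge to the exact Jacobian on the null space of the active constraints. We give a short proof of their theorem, for any sequence of forward and adjoint updates. The skipping conditions turn the update into a linear recursion for the Jacobian error, with bounded coefficients and a vanishing input, and the theorem follows by passing to the limit. Lipschitz continuity is not needed. An explicit control problem shows that the adjoint skipping condition alone does not suffice.
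\end{abstract}

\noindent\textbf{AMS classification:} 49M37; 90C53; 65K05

\section{Introduction}

A nonlinear model predictive controller solves an optimal control problem in every sampling period, and linearizing the dynamics can take up much of the available time. Adjoint-based SQP methods reduce this cost. They use an approximate constraint Jacobian and correct the gradient by an adjoint derivative, so that the fixed points of the iteration remain exact~\cite{DWBK}.

Quasi-Newton formulas are a natural source of such approximations. The TR1 formula of Griewank and Walther~\cite{GW} extends the symmetric rank-one (SR1) update to rectangular matrices. Diehl, Walther, Bock and Kostina~\cite{DWBK} analyzed it for inequality constrained problems. Hespanhol and Quirynen~\cite{HQ} apply it separately on each shooting interval, which preserves sparsity, and allow either a forward or an adjoint scaling at every update. Their main result~\cite[Theorem~3.5]{HQ} is the convergence of these matrices on the null space of the active constraints.

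The proof in~\cite{HQ} descends, through~\cite[Lemma~4.1]{DWBK}, from the SR1 analysis of Conn, Gould and Toint~\cite{CGT}. Most of the work lies in a two-index estimate~\cite[Lemma~3.4]{HQ} of how far the matrix at one iteration violates the secant equation of an earlier one. This estimate compares the secant data of the two iterations. It carries an exponential constant and the diameter of the intermediate iterates through an induction, once for each scaling. A second argument then converts secant residuals into Jacobian errors. Arguill\`ere~\cite{Arg} extends the SR1 result to arbitrary convergent sequences of symmetric matrices, with no Lipschitz condition, and uses the same two stages.

\subsection{Contributions and outline}

We prove \cite[Theorem~3.5]{HQ} without the two-index estimate. Regrouping the factors of the update writes both TR1 variants as
\[
\text{new matrix}=\text{old matrix}+G\,(\text{exact Jacobian}-\text{old matrix}),
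\]
and the skipping conditions bound the gain matrix $G$. The Jacobian error therefore obeys a single linear recursion, which does not refer to earlier secant data. No constants have to be tracked, and only continuity of the Jacobian is used.

Several ingredients come from earlier work. The plan of showing that the error is small along recent steps, and then using uniform linear independence, is that of~\cite{CGT}. For affine functions the recursion is Wedderburn's rank reduction~\cite{CFG}, and it expresses the known heredity of TR1~\cite{GW}. The adjoint Broyden update of Schlenkrich, Griewank and Walther~\cite{SGW} has the displayed form, with an orthogonal projector as its gain. Perturbed recursions for the error relative to the limiting derivative have been used for other secant updates by Boggs and Tolle~\cite{BT} and by Welzel and Hauser~\cite{WH}. The observation here is that boundedness of the gain suffices, and that it covers both TR1 variants at once.

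Section~\ref{sec:method} recalls the method. Section~\ref{sec:conv} contains the proof, which consists of Lemma~\ref{lem:gain} and Theorem~\ref{thm:main}, followed by some consequences. Section~\ref{sec:example} shows by an example that the skipping hypothesis cannot be reduced to one test per variant, and Section~\ref{sec:concl} concludes.

\section{SQP with Block-wise TR1 Updates}\label{sec:method}

Multiple shooting on $N$ intervals leads to the nonlinear program
\begin{subequations}\label{eq:ocp}
\begin{alignat}{2}
\min_{w}\quad & \phi(w):=\sum_{i=0}^{N}\phi_i(w_i) &&\\
\text{s.t.}\quad & F_i(w_i)=x_{i+1}, &\quad& i=0,\dots,N-1,\label{eq:dyn}\\
& x_0=\hat x_0,\quad P_iw_i\le p_i, && i=0,\dots,N,\label{eq:aff}
\end{alignat}
\end{subequations}
where $w_i=(x_i,u_i)$ for $i<N$ and $w_N=x_N$. We abbreviate~\eqref{eq:dyn} as $F(w)=Ew$ and set $\LL(w,\lambda)=\phi(w)+\lambda^\top(F(w)-Ew)$. A prime denotes a Jacobian, and $\|\cdot\|$ is the Euclidean norm or its induced matrix norm.

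\subsection{Adjoint-based SQP iteration}

Let $H^k$ be a Hessian approximation, for instance of Gauss-Newton type. Let $A^k$ be the matrix obtained from $F'(w^k)$ by replacing each block $F_i'(w_i^k)$ with an approximation $A_i^k$. Iteration $k$ solves the quadratic program (QP)
\begin{subequations}\label{eq:qp}
\begin{align}
\min_{\Delta w}\quad & \tfrac12\Delta w^\top H^k\Delta w+\bigl(\nabla\phi(w^k)+(F'(w^k)-A^k)^\top\lambda^k\bigr)^\top\Delta w\label{eq:qpobj}\\
\text{s.t.}\quad & F(w^k)+A^k\Delta w=E(w^k+\Delta w),\label{eq:qpdyn}\\
& w^k+\Delta w\ \text{ satisfies~\eqref{eq:aff}}.
\end{align}
\end{subequations}
It sets $w^{k+1}=w^k+\Delta w$ and takes for $\lambda^{k+1}$ the multiplier of~\eqref{eq:qpdyn}.

\subsection{Forward and adjoint Jacobian updates}

Fix a block $i$. Suppressing $i$ in the auxiliary quantities, put $J_k=F_i'(w_i^k)$ and
\begin{gather*}
s_k=w_i^{k+1}-w_i^k,\qquad y_k=F_i(w_i^{k+1})-F_i(w_i^k),\qquad \sigma_k=\lambda_i^{k+1}-\lambda_i^k,\\
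\rho_k=y_k-A_i^ks_k,\qquad \tau_k^\top=\sigma_k^\top(J_{k+1}-A_i^k).
\end{gather*}
The TR1 update is
\begin{equation}\label{eq:tr1}
A_i^{k+1}=A_i^k+\alpha_k\rho_k\tau_k^\top,\qquad
\alpha_k=\begin{cases}1/(\tau_k^\top s_k)&\text{(forward variant)},\\ 1/(\sigma_k^\top\rho_k)&\text{(adjoint variant)}.\end{cases}
\end{equation}
The variant may be chosen arbitrarily for each block and iteration. As in~\cite{HQ}, using the formula presupposes a nonzero denominator. We also admit the case $\rho_k=0$, in which no correction is needed and we put $\alpha_k=0$. For a fixed $c_1\in(0,1)$, the skipping conditions are
\begin{subequations}\label{eq:skip}
\begin{align}
|\tau_k^\top s_k|&\ge c_1\|\sigma_k\|\,\|\rho_k\|,\label{eq:skipF}\\
|\sigma_k^\top\rho_k|&\ge c_1\|s_k\|\,\|\tau_k\|.\label{eq:skipA}
\end{align}
\end{subequations}

\section{Convergence Results}\label{sec:conv}

Once the active set of~\eqref{eq:qp} has settled, we collect the active inequalities and the initial value condition in a system $P_Aw=p_A$. Let the columns of $Z$ be an orthonormal basis of $\ker P_A$. Let $Z_i$ be a matrix whose $q_i$ columns span the projection of $\ker P_A$ onto the variables $w_i$. The $i$th block row of $Z$ then equals $Z_iT_i$ for a constant matrix $T_i$. In~\cite{HQ}, $Z$ and $Z_i$ are called $N$ and $N_i$.

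\subsection{Convergence of the Jacobian approximations}

We keep the hypotheses of~\cite[Assumption~3.3]{HQ} and their labels.

\begin{assumption}\label{as}\leavevmode
\begin{itemize}
\item[(AS1)] $\LL$ is of class $C^2$.
\item[(AS2)] $F'$ is Lipschitz continuous with constant $c_3$.
\item[(AS3)] The iterates are generated by~\eqref{eq:qp} and~\eqref{eq:tr1}, and the conditions~\eqref{eq:skip} hold for each block and iteration.
\item[(AS4)] $(w^k,\lambda^k)\to(w^*,\lambda^*)$.
\item[(AS5)] All QPs with $k\ge k_0$ have the same active set.
\item[(AS6)] For each block $i$ there are $c_4>0$ and $l\ge q_i$ with the following property. For every $k\ge k_0$, there are $q_i$ indices $j\in\{k,\dots,k+l\}$ with $s_j=Z_iz_j$, such that the square matrix $S_k$ with columns $z_j/\|z_j\|$ has smallest singular value at least $c_4$.
\end{itemize}
\end{assumption}

The first step is purely algebraic and concerns a single update.

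\begin{lemma}\label{lem:gain}
Under (AS3), the gain $G_k:=\alpha_k\rho_k\sigma_k^\top$ satisfies $\|G_k\|\le c_1^{-2}$, and
\begin{subequations}
\begin{align}
A_i^{k+1}&=A_i^k+G_k(J_{k+1}-A_i^k),\label{eq:gain}\\
A_i^{k+1}s_k&=y_k+\theta_kG_k(J_{k+1}s_k-y_k),\label{eq:secant}
\end{align}
\end{subequations}
where $\theta_k=0$ for a forward update and $\theta_k=1$ for an adjoint update.
\end{lemma}

\begin{proof}
By~\eqref{eq:skip} and the Cauchy-Schwarz inequality,
\[
|\sigma_k^\top\rho_k|\ \ge\ c_1|\tau_k^\top s_k|\ \ge\ c_1^2\|\sigma_k\|\,\|\rho_k\|,
\]
which bounds $\|G_k\|=|\alpha_k|\,\|\rho_k\|\,\|\sigma_k\|$ for either denominator. Eq.~\eqref{eq:gain} is~\eqref{eq:tr1} with the definition of $\tau_k$ inserted. A forward update gives $A_i^{k+1}s_k=A_i^ks_k+\rho_k=y_k$. An adjoint update has $G_k\rho_k=\rho_k$, so~\eqref{eq:secant} follows from~\eqref{eq:gain} and $(J_{k+1}-A_i^k)s_k=\rho_k+(J_{k+1}s_k-y_k)$.
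\end{proof}

The next statement is \cite[Theorem~3.5]{HQ}, with (AS1) and (AS2) weakened to $F\in C^1$.

\begin{theorem}\label{thm:main}
Let $F$ be continuously differentiable and let (AS3)--(AS6) hold. Then, for any choice of forward and adjoint updates,
\begin{equation}\label{eq:block}
\lim_{k\to\infty}\bigl\|\bigl(A_i^k-F_i'(w_i^*)\bigr)Z_i\bigr\|=0,\qquad i=0,\dots,N-1,
\end{equation}
and
\begin{equation}\label{eq:full}
\lim_{k\to\infty}\bigl\|\bigl(A^k-F'(w^*)\bigr)Z\bigr\|=0.
\end{equation}
\end{theorem}

\begin{proof}
Fix $i$. Put $J_*=F_i'(w_i^*)$, $D_k=A_i^k-J_*$ and $v_k=s_k/\|s_k\|$, with $v_k=0$ if $s_k=0$. We have $y_k=\bar J_ks_k$ for $\bar J_k=\int_0^1F_i'(w_i^k+ts_k)\,\mathrm{d}t$, and by (AS4) both $J_k$ and $\bar J_k$ tend to $J_*$. Since the gains are bounded, Lemma~\ref{lem:gain} gives
\begin{align}
D_{k+1}-(I-G_k)D_k&=G_k(J_{k+1}-J_*)\ \to\ 0,\label{eq:rec}\\
D_{k+1}v_k&=(\bar J_k-J_*)v_k+\theta_kG_k(J_{k+1}-\bar J_k)v_k\ \to\ 0.\label{eq:new}
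\end{align}
It follows that
\begin{equation}\label{eq:lag}
\lim_{k\to\infty}D_{k+m}v_k=0\qquad\text{for every fixed }m\ge1.
\end{equation}
Indeed, \eqref{eq:new} is the case $m=1$, and each case implies the next because~\eqref{eq:rec} gives $D_{k+m+1}v_k=(I-G_{k+m})D_{k+m}v_k+o(1)$.

By (AS6), each column of $D_{k+l+1}Z_iS_k$ is a vector $D_{j+m}v_j$ with $j\ge k$ and $1\le m\le l+1$, multiplied by the scalar $\|s_j\|/\|z_j\|\le\|Z_i\|$. Only finitely many $m$ occur, so~\eqref{eq:lag} yields
\[
\|D_{k+l+1}Z_i\|\ \le\ c_4^{-1}\|D_{k+l+1}Z_iS_k\|\ \to\ 0 .
\]
This is~\eqref{eq:block}. The $i$th block row of the matrix in~\eqref{eq:full} is $D_kZ_iT_i$, so~\eqref{eq:full} follows.
\end{proof}

This completes the proof of the main result. The following remarks record what else the same argument gives.

\begin{remark}[One safeguard suffices]\label{rem:test}
The conditions~\eqref{eq:skip} served only to bound $G_k$. For both variants, they can be replaced by the single test
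\begin{equation}\label{eq:test}
|\alpha_k|\,\|\rho_k\|\,\|\sigma_k\|\le\beta
\end{equation}
with any fixed $\beta$. In particular, a forward update needs only~\eqref{eq:skipF}. Updates may also be skipped, provided that the indices in (AS6) belong to updates that were carried out. A skipped update satisfies~\eqref{eq:rec} with $G_k=0$, and it satisfies~\eqref{eq:new} once we put $v_k=0$.
\end{remark}

\begin{remark}[Explicit bound]
The proof in~\cite{HQ} also produces an error bound, and this is not lost. Assume (AS2) and $\|Z_i\|\le1$. Put $\beta=c_1^{-2}$ and $\varepsilon=c_3\max_{k\le j\le k+l+1}\|w_i^j-w_i^*\|$. For $k\le j\le k+l$ and $\|v\|\le1$, the identities in~\eqref{eq:rec} and~\eqref{eq:new} give
\[
\|D_{j+1}v\|+\varepsilon\le(1+\beta)\bigl(\|D_jv\|+\varepsilon\bigr),\qquad \|D_{j+1}v_j\|+\varepsilon\le2(1+\beta)\varepsilon .
\]
Hence, for $k\ge k_0$,
\[
\|D_{k+l+1}Z_i\|\le 2(1+c_1^{-2})^{l+1}\,\frac{\sqrt{q_i}}{c_4}\,\varepsilon .
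\]
In~\cite{HQ} the leading factor is the larger number $1+2c_1^{-1}(1+2c_1^{-2})^{l+1}$.
\end{remark}

\begin{remark}[SR1 updates]
Let $B_k$ be symmetric and $\rho_k=(\bar J_k-B_k)s_k$, with symmetric matrices $\bar J_k\to J_*$. The SR1 update reads $B_{k+1}=B_k+G_k(\bar J_k-B_k)$ with $G_k=\rho_ks_k^\top/(s_k^\top\rho_k)$, and it satisfies $B_{k+1}s_k=\bar J_ks_k$. The usual test $|s_k^\top\rho_k|\ge c_1\|s_k\|\,\|\rho_k\|$ says exactly that $\|G_k\|\le1/c_1$. The proof above, with $\bar J_k$ in place of $J_{k+1}$, therefore also gives the convergence of the SR1 matrices established in~\cite{CGT,Arg}.
\end{remark}

\subsection{Local rate of convergence of the SQP iterates}

In~\cite[Sections~3.3--3.4]{HQ}, the theorem is used to compare the method with its exact Jacobian counterpart. For completeness we derive this comparison, using the reduced KKT matrix as in~\cite{DWBK}:
\[
K(H,A)=\begin{bmatrix}Z^\top HZ&Z^\top(A-E)^\top\\ (A-E)Z&0\end{bmatrix}.
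\]

\begin{corollary}
Let (AS1) and (AS3)--(AS6) hold. Suppose that $Z^\top(H^k-H^*)Z\to0$ and that $K_*=K(H^*,F'(w^*))$ is invertible. Then the errors $e^k=(Z^\top(w^k-w^*),\,\lambda^k-\lambda^*)$ satisfy
\[
e^{k+1}=Me^k+o(\|e^k\|),\qquad M=I-K_*^{-1}K\bigl(\nabla^2_{ww}\LL(w^*,\lambda^*),F'(w^*)\bigr).
\]
\end{corollary}

\begin{proof}
For $k>k_0$ we have $P_Aw^k=p_A$, so $w^k-w^*$ lies in the range of $Z$. For $e=(e_w,e_\lambda)$, let $\Phi(e)$ be the value of $(Z^\top\nabla_w\LL(w,\lambda),\,F(w)-Ew)$ at $w=w^*+Ze_w$, $\lambda=\lambda^*+e_\lambda$. The optimality conditions of~\eqref{eq:qp} give
\[
K(H^k,A^k)(e^{k+1}-e^k)=-\Phi(e^k).
\]
By Theorem~\ref{thm:main}, $K(H^k,A^k)\to K_*$. Letting $k\to\infty$ shows that $\Phi(0)=0$. It remains to insert $\Phi(e^k)=\Phi'(0)e^k+o(\|e^k\|)$, where $\Phi'(0)=K(\nabla^2_{ww}\LL(w^*,\lambda^*),F'(w^*))$.
\end{proof}

The choice $A^k=F'(w^k)$ leads to the same matrix $M$. With Gauss-Newton Hessians, the block-TR1 method and the exact Jacobian method thus have the same asymptotic contraction rate, the spectral radius of $M$. If $H^*$ is the exact Hessian of the Lagrangian, then $M=0$ and the convergence is q-superlinear.

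\section{Case Study: The Adjoint Skipping Condition Alone}\label{sec:example}

The analysis in~\cite{HQ} assumes both conditions~\eqref{eq:skip} at every iteration, and Step~2 in the proof of its Lemma~3.4 uses both for an adjoint update. The description of the algorithm there, however, attaches only~\eqref{eq:skipA} to the adjoint variant. One may ask whether the theorem survives when each variant passes only its own test. It does not.

Take $N=1$, a scalar control $u$, a terminal state $x_1=(\xi,\zeta)\in\R^2$, and the problem
\[
\min\ \tfrac12u^2+\tfrac12\bigl(\xi-\tfrac32\bigr)^2\qquad\text{s.t.}\qquad x_0=0,\quad x_1=x_0+\bigl(\tfrac12u^2,\,0\bigr).
\]
On the feasible set the objective equals $1+\frac18(u^2-1)^2$, so $u=1$ is a nondegenerate global minimizer. We use the Gauss-Newton Hessian and adjoint updates throughout. Subscripts on $u$, $\xi$ and $\zeta$ count iterations, and $\delta_k=u_{k+1}-u_k$. Start with zero states, zero multipliers, $u_0=2$, and the matrix $A_0^0$ given by the formula below. We claim that, for all $k$,
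\begin{equation}\label{eq:claim}
A_0^k=\begin{bmatrix}1&0&u_k\\0&1&(-1)^k\end{bmatrix},\qquad u_k>1,\qquad \lambda^k\in\R\times\{0\}.
\end{equation}

Suppose that~\eqref{eq:claim} holds up to iteration $k$. The first row of $A_0^k$ is exact, so the gradient correction in~\eqref{eq:qpobj} vanishes. The QP then minimizes the original objective subject to $\xi=\frac12u_k^2+u_k(u-u_k)$ and $\zeta=(-1)^k(u-u_k)$. Its unique solution is
\[
u_{k+1}-1=\frac{u_k^2-u_k+2}{2(1+u_k^2)}\,(u_k-1),\qquad \xi_{k+1}=\frac{u_k^2}{1+u_k^2},\qquad \zeta_{k+1}=(-1)^k\delta_k,
\]
with $\lambda^{k+1}=(\xi_{k+1}-\frac32,\,0)$. The first fraction lies in $(0,\frac12)$, so $1<u_{k+1}<u_k$. Moreover $\sigma_k=(t_k,0)$ with $t_k\neq0$, because $t_0=-\frac7{10}$ and $t_k=\xi_{k+1}-\xi_k<0$ for $k\ge1$. The remaining vectors in the update are
\[
s_k=(0,0,\delta_k),\qquad \rho_k=\bigl(\tfrac12\delta_k^2,\,-(-1)^k\delta_k\bigr),\qquad \tau_k=(0,0,t_k\delta_k).
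\]
Thus $|\sigma_k^\top\rho_k|=\frac12\|s_k\|\,\|\tau_k\|\neq0$, and~\eqref{eq:skipA} holds for every $c_1\le\frac12$. The update adds $2\rho_k/\delta_k=(\delta_k,\,-2(-1)^k)$ to the last column of $A_0^k$. This proves~\eqref{eq:claim}.

The iterates converge to $u=1$, $x_1=(\frac12,0)$, $\lambda=(-1,0)$. Conditions (AS1), (AS2), (AS4) and (AS5) hold, and (AS6) holds for the only Jacobian block with $Z_0=(0,0,1)^\top$ and $q_0=l=c_4=1$. Nevertheless,
\[
\bigl\|\bigl(A_0^k-F_0'(w_0^*)\bigr)Z_0\bigr\|\ge1\qquad\text{for all }k.
\]
The gain is unbounded in this example, since $\|G_k\|\ge2/|\delta_k|$.

\section{Conclusions and outlook}\label{sec:concl}

The convergence of block-wise TR1 approximations rests on two facts. Each update makes the error small along the latest step, and a bounded gain keeps it small for any fixed number of further iterations. This proves the theorem of~\cite{HQ} for continuously differentiable dynamics, and it identifies~\eqref{eq:test} as a safeguard that serves both update variants. The effect of that safeguard on the practical performance of real-time controllers has not been examined here.

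\end{document}
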